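# Optimal computational cost of an adaptive finite-element trust-region method for nonsmooth PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antil, Baraldi, Khandelwal and Kouri proved global convergence of a trust-region method with adaptive mesh refinement for nonsmooth, nonconvex PDE-constrained problems. Their theorem bounds neither the meshes nor the work. We change the way accuracy is scheduled in their method and prove both convergence and optimal cost. Global convergence holds without a bound on the discrete adjoints. For bounded model Hessians, stationarity $\varepsilon$ requires PDE residuals of order $\varepsilon$ rather than $o(\varepsilon^2)$. If an accumulation point satisfies a proximal Polyak–Łojasiewicz inequality, then the error decays, as a function of the total work, at every algebraic rate attained by the best meshes for that point. For problems with an $L^2$ control cost and a smoothing state equation, we show that this inequality holds at every stationary point for almost every reference control. For sparse semilinear elliptic control, this gives optimal cost from any initial guess, without a second-order condition or a fine initial mesh.

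**Keywords.** Nonsmooth optimization, adaptive finite elements, trust regions, optimal complexity, generic error bounds

**Mathematics Subject Classification.** 49M37, 65N30, 65N50, 65Y20, 90C30

## 1 Introduction

This paper concerns the cost of solving
$$\min_{z\in\mathcal Z}\ \{F(z):=f(z)+\phi(z)\},\qquad f(z):=J(S(z),z).\tag{1}$$
The control $z$ lies in a Hilbert space, $J$ is smooth, and $\phi$ is convex but may be nonsmooth or take the value $+\infty$. The state $u=S(z)$ solves a partial differential equation (PDE) with weak form $c(u,z)=0$. The function $f$ need not be convex, and it can be evaluated only by discretizing the PDE.

Trust-region methods can decide during the optimization how accurate the discretization must be. Ziems and Ulbrich [33] and Garreis and Ulbrich [17] combine them with adaptive finite-element methods (AFEM) for smooth objectives. Baraldi and Kouri [3] allow a nonsmooth term and inexact evaluations; see [3, 11] for iteration bounds and [2] for a multilevel variant. Our starting point is the method of Antil, Baraldi, Khandelwal and Kouri [1], which drives the algorithm of [3] by residual estimators. Assuming bounded discrete adjoints, their Theorem 1 shows that the stationarity measure has lower limit zero under a growth condition on the model Hessians, and limit zero if these are bounded. It gives no bound on the meshes or the work. Moreover, their acceptance test asks for a state residual of order $\mathrm{pred}^{\varsigma}$, where $\mathrm{pred}$ is the predicted reduction and $\varsigma>1$. A step that predicts a reduction $\varepsilon^2$ can then require more than the square of the number of elements needed for accuracy $\varepsilon$ (Section 5.2).

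For a single elliptic PDE, AFEM is known to converge at optimal rates with respect to the mesh size [7, 8, 9, 28] and the total work [4, 15]. Gong and Yan [19] obtain optimal rates with respect to the mesh size for a control-constrained linear-quadratic problem, using exact discrete optimal controls and a sufficiently fine initial mesh. Weissmann, Wilson and Zech [32] bound the total cost of linearly convergent optimization methods on a hierarchy with a prescribed rate. We know of no optimal-cost theorem for a globally convergent adaptive method for (1).

We keep the models and residual estimators of [1], but hold the PDE tolerance fixed until the stationarity measure or the radius falls below a threshold. Objective values are corrected with the adjoint and reused while the tolerance is unchanged. For this method we prove the following.

- **Convergence (Theorem 1).** The conclusions of [1, Theorem 1], for a fixed proximal parameter, hold without bounded discrete adjoints. With bounded model Hessians, stationarity $\varepsilon$ takes $O(\varepsilon^{-2})$ evaluations, none with a tolerance below a fixed multiple of $\varepsilon$.
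- **Optimal cost (Theorem 2).** Suppose that the discretization satisfies Assumption 3 below and that an accumulation point $\bar z$ satisfies a local proximal Polyak–Łojasiewicz inequality. If some meshes with $O(\varepsilon^{-1/s})$ elements resolve the state and adjoint at $\bar z$ to accuracy $\varepsilon$, then the whole run reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ work. This count includes rejected steps, intermediate meshes and algebraic solver steps.
- **Genericity (Theorem 3).** If $\nabla f$ is a positive multiple of the identity plus a smoothing map and $\operatorname{dom}\phi$ is bounded, then, for almost every linear perturbation of $F$, every run has such an accumulation point.

As in most of the AFEM literature, Theorem 2 needs small bulk and solver parameters; see [12] for the removal of the first restriction for the Poisson problem. The tolerance constants of the optimizer are arbitrary.

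Section 2 collects the assumptions on (1) and the error bounds. Section 3 analyzes one adaptive evaluation. Section 4 states the algorithm and proves the three theorems. Section 5 verifies all hypotheses for a sparse semilinear control problem.

## 2 Preliminary Results

We identify $\mathcal Z$ with its dual and give product spaces the sum norm. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the mesh, the control and all counters. The following is [1, Assumption 2] in condensed form.

**Assumption 1 (Problem Data).**

1. $\mathcal Z$ is a Hilbert space, $\mathcal U$ and $\mathcal V$ are Banach spaces, $\mathcal V$ is reflexive, and $\phi:\mathcal Z\to(-\infty,+\infty]$ is proper, closed and convex. The maps $J:\mathcal U\times\mathcal Z\to\mathbb R$ and $c:\mathcal U\times\mathcal Z\to\mathcal V^*$ are continuously differentiable.
2. There are open convex sets $\mathcal N_{\mathcal U}\subset\mathcal U$ and $\mathcal N_{\mathcal Z}\supset\operatorname{dom}\phi$ such that $c(\cdot,z)$ has exactly one zero $S(z)\in\mathcal N_{\mathcal U}$ for each $z\in\mathcal N_{\mathcal Z}$. The function $J+\phi$ is bounded below on $\mathcal N:=\mathcal N_{\mathcal U}\times\mathcal N_{\mathcal Z}$.
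3. For $u,u'\in\mathcal N_{\mathcal U}$, $z\in\mathcal N_{\mathcal Z}$, $x\in\mathcal U$ and $\lambda\in\mathcal V$,
$$\|x\|\lesssim\Big\|\int_0^1c_u(u+\vartheta(u'-u),z)x\,d\vartheta\Big\|_{\mathcal V^*},\qquad \|\lambda\|\lesssim\|c_u(u,z)^*\lambda\|_{\mathcal U^*}.\tag{2}$$
4. On $\mathcal N$, the derivatives $c_u,c_z,J_u,J_z$ are Lipschitz continuous and $c_u,c_z,J_u$ are bounded.

For a pair $w=(u,\lambda)$, define the Lagrangian and its partial derivatives by
$$L(w,z):=J(u,z)+\langle c(u,z),\lambda\rangle,$$
$$\mathcal G(u,z,\lambda):=J_u(u,z)+c_u(u,z)^*\lambda,\qquad g(w,z):=J_z(u,z)+c_z(u,z)^*\lambda .$$
By (2), $c_u$ is bijective on $\mathcal N$. Hence $\mathcal G(u,z,\cdot)$ has a unique zero $\Lambda(u,z)$, and $\|\Lambda(u,z)\|\lesssim1$. Put $W(z):=(S(z),\Lambda(S(z),z))$, so that $\nabla f(z)=g(W(z),z)$. Both $W$ and $\nabla f$ are Lipschitz continuous on $\mathcal N_{\mathcal Z}$ by [1, Proposition 1] and its proof. We write $L_f$ for the modulus of $\nabla f$.

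The next result sharpens [1, Proposition 2]. Its constants do not involve the approximate adjoint, and its value error is quadratic. The latter is the familiar effect of an adjoint correction [5].

**Proposition 1.** *Let Assumption 1 hold. For $z\in\mathcal N_{\mathcal Z}$ and $w=(u,\lambda)\in\mathcal N_{\mathcal U}\times\mathcal V$, put $R(w,z):=\|c(u,z)\|_{\mathcal V^*}+\|\mathcal G(u,z,\lambda)\|_{\mathcal U^*}$. Then*
$$\|w-W(z)\|+\|g(w,z)-\nabla f(z)\|\lesssim R(w,z),\qquad |L(w,z)-f(z)|\lesssim R(w,z)^2 .$$

*Proof.* Write $W(z)=(u_*,\lambda_*)$. The first inequality in (2) gives $\|u-u_*\|\lesssim\|c(u,z)\|$. Since $\|\lambda_*\|\lesssim1$, the map $\mathcal G(\cdot,z,\lambda_*)$ is uniformly Lipschitz, and it vanishes at $u_*$. Therefore
$$\|\lambda-\lambda_*\|\lesssim\|\mathcal G(u,z,\lambda)-\mathcal G(u,z,\lambda_*)\|\lesssim\|\mathcal G(u,z,\lambda)\|+\|u-u_*\|.$$
The gradient bound follows from
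$$g(w,z)-\nabla f(z)=c_z(u,z)^*(\lambda-\lambda_*)+\big[g((u,\lambda_*),z)-g((u_*,\lambda_*),z)\big].$$
Finally,
$$L(w,z)-f(z)=\langle c(u,z),\lambda-\lambda_*\rangle+\int_0^1\langle\mathcal G(u_*+\vartheta(u-u_*),z,\lambda_*),u-u_*\rangle\,d\vartheta,$$
and both terms are $O(R(w,z)^2)$. ∎

Let $\operatorname{Prox}_{t\phi}(x)$ be the minimizer of $\phi+\|\cdot-x\|^2/(2t)$. The stationarity measure of [1] is
$$\Psi(z,t):=t^{-1}\|\operatorname{Prox}_{t\phi}(z-t\nabla f(z))-z\|,$$
and $z$ is *stationary* if it vanishes. It is Lipschitz in $z$ and satisfies $\Psi(z,t')\le\max\{1,t/t'\}\Psi(z,t)$; see [3]. We fix $t>0$ and also use the measure of Karimi, Nutini and Schmidt [21]. For $z\in\operatorname{dom}\phi$ and $g\in\mathcal Z$, define $\chi(z,g)\ge0$ by
$$\frac t2\chi(z,g)^2:=\max_{p\in\mathcal Z}\Big\{\phi(z)-\phi(z+p)-\langle g,p\rangle-\frac1{2t}\|p\|^2\Big\},\tag{3}$$
and put $\chi(z):=\chi(z,\nabla f(z))$. The maximizer is $p(z,g)=\operatorname{Prox}_{t\phi}(z-tg)-z$.

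**Condition 1 (Proximal Polyak–Łojasiewicz Inequality).** The point $\bar z$ lies in $\operatorname{dom}\phi$, and $F(z)-F(\bar z)\lesssim\chi(z)^2$ for all $z\in\operatorname{dom}\phi$ in a neighborhood of $\bar z$.

The inequality is one-sided. It does not require $\bar z$ to be a local minimizer or an isolated stationary point.

**Proposition 2.** *Let Assumption 1 hold. For $z\in\operatorname{dom}\phi$ and $g,g'\in\mathcal Z$,*
$$\|p(z,g)\|\le t\chi(z,g),\qquad|\chi(z,g)-\chi(z,g')|\le2\|g-g'\|.\tag{4}$$
*In particular, $\Psi(z,t)\le\chi(z)$. If $\bar z\in\operatorname{dom}\phi$ and $\|z-\bar z\|\lesssim\Psi(z,t)$ for $z\in\operatorname{dom}\phi$ near $\bar z$, then $\bar z$ satisfies Condition 1.*

*Proof.* The function maximized in (3) is $t^{-1}$-strongly concave and vanishes at $p=0$. Its maximum is therefore at least $\|p(z,g)\|^2/(2t)$, which is the first bound. Inserting $p(z,g)$ in the problem for $g'$ gives
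$$\chi(z,g)^2-\chi(z,g')^2\le2\|g-g'\|\,\chi(z,g).$$
This and symmetry give the second bound. Inserting $p=\bar z-z$ and $g=\nabla f(z)$ in (3) gives
$$F(z)-F(\bar z)\le\tfrac t2\chi(z)^2+\tfrac12(L_f+t^{-1})\|z-\bar z\|^2,$$
which proves the last claim. ∎

## 3 Adaptive Finite Elements

Let $\mathcal T_{\rm init}$ be a conforming simplicial partition of a bounded domain $\Omega\subset\mathbb R^d$, labeled as in [29]. A *mesh* is a conforming refinement of $\mathcal T_{\rm init}$ by newest-vertex bisection. We put $h_T:=|T|^{1/d}$ and $h(\mathcal T):=\max_{T\in\mathcal T}h_T$.

We use two known properties of bisection [7, 9, 29]. First, two meshes $\mathcal T,\mathcal T'$ have a coarsest common refinement $\mathcal T\oplus\mathcal T'$, with at most $\#\mathcal T+\#\mathcal T'$ elements. In particular,
$$\#\big(\mathcal T\setminus(\mathcal T\oplus\mathcal T')\big)\le\#\mathcal T'.\tag{5}$$
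Second, let $\mathcal T_0=\mathcal T_{\rm init}$, and let $\mathcal T_{i+1}$ be the coarsest refinement of $\mathcal T_i$ that bisects all elements of $\mathcal M_i\subset\mathcal T_i$. Then
$$\#\mathcal T_n-\#\mathcal T_{\rm init}\lesssim\sum_{i<n}\#\mathcal M_i.\tag{6}$$

Each mesh carries finite-dimensional spaces $\mathcal U_{\mathcal T}\subset\mathcal U$ and $\mathcal V_{\mathcal T}\subset\mathcal V$, which grow under refinement. Put $\mathcal X_{\mathcal T}:=(\mathcal U_{\mathcal T}\cap\mathcal N_{\mathcal U})\times\mathcal V_{\mathcal T}$. From now on, all controls lie in $\operatorname{dom}\phi$. For $w=(u,\lambda)\in\mathcal X_{\mathcal T}$, the algebraic residual is
$$r_{\mathcal T}(w,z):=\|c(u,z)\|_{\mathcal V_{\mathcal T}^*}+\|\mathcal G(u,z,\lambda)\|_{\mathcal U_{\mathcal T}^*}.$$
Each element has a combined state and adjoint error indicator. We write $\xi_{\mathcal T}(\mathcal A;w,z)$ for the Euclidean norm of the indicators on $\mathcal A\subset\mathcal T$, and omit $\mathcal A$ if $\mathcal A=\mathcal T$. The computed gradient is $g_{\mathcal T}(w,z)$. In [1], $g_{\mathcal T}=g$; the extra freedom will let us discretize the control.

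**Assumption 2 (Reliability).** For all meshes, controls and $w\in\mathcal X_{\mathcal T}$,
$$R(w,z)+\|g_{\mathcal T}(w,z)-g(w,z)\|\lesssim\xi_{\mathcal T}(w,z)+r_{\mathcal T}(w,z).$$

One routine supplies both values and gradients. Each call starts from the mesh and pair left by the previous call, so all meshes are nested. The first call starts from $\mathcal T_{\rm init}$ and any pair on it.

> **Algorithm 1: AFEM Evaluation**
>
> **Require:** Control $z$, tolerance $\tau>0$, current mesh $\mathcal T$ and pair $w$, and parameters $\theta,\nu\in(0,1)$.
>
> 1. **Solve:** Starting from $w$, iterate to obtain $w\in\mathcal X_{\mathcal T}$ with $r_{\mathcal T}(w,z)\le\nu\min\{\tau,1\}$.
> 2. **Estimate:** If $\xi_{\mathcal T}(w,z)\le\tau$, return $L(w,z)+\phi(z)$ and $g_{\mathcal T}(w,z)$.
> 3. **Mark:** Choose $\mathcal M\subset\mathcal T$ of least cardinality with $\xi_{\mathcal T}(\mathcal M;w,z)^2\ge\theta\,\xi_{\mathcal T}(w,z)^2$. Add one element of largest volume.
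> 4. **Refine:** Replace $\mathcal T$ by its coarsest refinement that bisects all marked elements, and go to step 1.

We call one traversal of this loop a *pass*. Marking a large element to force $h(\mathcal T)\to0$ is an idea of [6]. To bound the cost we need more than reliability. Let
$$E(\mathcal T,z):=\inf_{w\in\mathcal X_{\mathcal T}}\{\xi_{\mathcal T}(w,z)+r_{\mathcal T}(w,z)\}$$
be the best accuracy that can be certified on $\mathcal T$. For $s>0$, we write $z\in\mathbb A_s$ if there is $C>0$ such that, for every $\varepsilon\in(0,1]$, some mesh satisfies $E(\mathcal T,z)\le\varepsilon$ and $\#\mathcal T\le C\varepsilon^{-1/s}$.

**Assumption 3 (Discretization).** The spaces $\mathcal U$ and $\mathcal V$ are superreflexive, and the following hold for all meshes and controls.

1. *Discrete inf-sup.* The bounds (2) hold for $x\in\mathcal U_{\mathcal T}$ and $\lambda\in\mathcal V_{\mathcal T}$, with the norms of $\mathcal V_{\mathcal T}^*$ and $\mathcal U_{\mathcal T}^*$ on the right.
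2. *Stability.* For $\mathcal A\subset\mathcal T$ and $w,w'=(u',\lambda')\in\mathcal X_{\mathcal T}$,
$$|\xi_{\mathcal T}(\mathcal A;w,z)-\xi_{\mathcal T}(\mathcal A;w',z')|\lesssim(1+\|\lambda'\|)(\|w-w'\|+\|z-z'\|).$$
3. *Reduction.* If $\widehat{\mathcal T}$ refines $\mathcal T$ and $w\in\mathcal X_{\mathcal T}$, the indicators of $(w,z)$ agree on $\mathcal T\cap\widehat{\mathcal T}$. Moreover, for a fixed $q_{\rm red}\in(0,1)$,
$$\xi_{\widehat{\mathcal T}}(\widehat{\mathcal T}\setminus\mathcal T;w,z)^2\le q_{\rm red}\,\xi_{\mathcal T}(\mathcal T\setminus\widehat{\mathcal T};w,z)^2.$$
4. *Discrete reliability.* In the same situation, $r_{\widehat{\mathcal T}}(w,z)\lesssim\xi_{\mathcal T}(\mathcal T\setminus\widehat{\mathcal T};w,z)+r_{\mathcal T}(w,z)$.
5. *Approximation and smoothing.* For each $z$, $E(\mathcal T,z)\to0$ as $h(\mathcal T)\to0$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
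$$E(\mathcal T,z)\lesssim E(\mathcal T,z')+\omega(h(\mathcal T))\|z-z'\|.$$
6. *Solver.* Given $w\in\mathcal X_{\mathcal T}$ and $\varrho\in(0,1]$, the solver finds a pair in $\mathcal X_{\mathcal T}$ with algebraic residual at most $\varrho$ in $O(\log(2+r_{\mathcal T}(w,z)/\varrho))$ steps, each of cost $O(\#\mathcal T)$.

Hilbert spaces and the spaces $W^{1,q}$, $1<q<\infty$, are superreflexive. Items 2–4 are versions of the usual axioms of adaptivity [8], but we do not assume quasi-orthogonality. Item 5 expresses that the control acts on the PDE through a compact map. In accordance with item 6, a pass on $\mathcal T$ with $n$ solver steps is charged the *work* $(1+n)\#\mathcal T$. Marking can be done within this budget [22].

The next estimate adapts the comparison argument of [9, 28] to inexact state–adjoint pairs.

**Proposition 3.** *Under Assumptions 1–3 there is $C_*\ge1$ such that, for $w\in\mathcal X_{\mathcal T}$ and every mesh $\mathcal T'$ with $E(\mathcal T',z)<1$,*
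$$\xi_{\mathcal T}(w,z)\le C_*\big[\xi_{\mathcal T}(\mathcal T\setminus(\mathcal T\oplus\mathcal T');w,z)+r_{\mathcal T}(w,z)+E(\mathcal T',z)\big].\tag{7}$$
*If $\nu\le1/(3C_*)$, then Algorithm 1 terminates. If also $\theta\le\theta_*:=(3C_*)^{-2}$, $\tau\le1$ and $E(\mathcal T',z)\le\tau/(3C_*)$, then each pass marks at most $\#\mathcal T'+1$ elements.*

*Proof.* Put $\widehat{\mathcal T}=\mathcal T\oplus\mathcal T'$ and $\mathcal R=\mathcal T\setminus\widehat{\mathcal T}$. Take any $w'=(u',\lambda')\in\mathcal X_{\mathcal T'}$ with $e':=\xi_{\mathcal T'}(w',z)+r_{\mathcal T'}(w',z)<1$. Proposition 1 and reliability give $\|\lambda'\|\lesssim1$. Assumption 3.1 yields
$$\|u-u'\|\lesssim\|c(u,z)-c(u',z)\|_{\mathcal V_{\widehat{\mathcal T}}^*},$$
$$\|\lambda-\lambda'\|\lesssim\|\mathcal G(u,z,\lambda)-\mathcal G(u',z,\lambda')\|_{\mathcal U_{\widehat{\mathcal T}}^*}+\|u-u'\|.$$
Together with Assumption 3.4, these give
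$$\|w-w'\|\lesssim r_{\widehat{\mathcal T}}(w,z)+r_{\widehat{\mathcal T}}(w',z)\lesssim\xi_{\mathcal T}(\mathcal R;w,z)+r_{\mathcal T}(w,z)+e'.$$
By Assumptions 3.2 and 3.3,
$$\xi_{\mathcal T}(\mathcal T\cap\widehat{\mathcal T};w,z)\le\xi_{\widehat{\mathcal T}}(w',z)+C\|w-w'\|\le e'+C\|w-w'\|.$$
Adding the indicators on $\mathcal R$ and taking the infimum over $w'$ proves (7).

Suppose a call does not terminate. Every pass bisects a largest element, and only finitely many simplices obtainable by bisection exceed a given volume. Hence $h(\mathcal T)\to0$. Then (7) with $\mathcal T'=\mathcal T$ eventually gives $\xi_{\mathcal T}(w,z)\le\tau/3+C_*E(\mathcal T,z)\le\tau$, a contradiction.

For the last claim, a pass that marks has $\xi_{\mathcal T}(w,z)>\tau$. Thus (7) gives $\xi_{\mathcal T}(\mathcal R;w,z)\ge\xi_{\mathcal T}(w,z)/(3C_*)$. The set $\mathcal R$ therefore satisfies the marking criterion, and the claim follows from minimality and (5). ∎

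To bound the number of passes, we use a theorem of James [20], which extends a result of Gurarii and Gurarii. For a superreflexive space and $K\ge1$, there are $q<\infty$ and $C$ such that every finite basic sequence $(d_i)$ with basis constant at most $K$ satisfies
$$\Big(\sum_i\|d_i\|^q\Big)^{1/q}\le C\Big\|\sum_id_i\Big\|.\tag{8}$$
The idea of replacing orthogonality by inf-sup stability is due to Feischl [14], and Gantumur [16] uses a related estimate in $W^{1,q}$. Our state–adjoint system is nonlinear and need not be differentiable, so we apply (8) twice, on nested ranges of passes.

**Proposition 4.** *Let Assumptions 1–3 hold and fix $\theta\in(0,1)$. There are $\nu_*\in(0,1/(3C_*)]$, $\xi_*>0$ and $N\in\mathbb N$ with the following property. Suppose that $\nu\le\nu_*$, that one call of Algorithm 1 performs passes $\ell,\dots,\ell+N$ with estimators $\xi_\ell,\dots,\xi_{\ell+N}$, and that $\xi_\ell\le\xi_*$. Then $\xi_{\ell+N}\le\xi_\ell/2$.*

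*Proof.* Renumber so that $\ell=0$. Denote the meshes by $\mathcal T_i$ and the pairs by $w_i=(u_i,\lambda_i)$. Let $N=n_1n_2m$, with integers to be chosen at the end. Hidden constants may depend on $\theta$, but not on these integers, $\nu$ or $\xi_0$.

Since $\xi_0>\tau$, all algebraic residuals are at most $\nu\xi_0$. Take $\xi_*\le1/(5C_*)$. Applying (7) with $\mathcal T'=\mathcal T_0$, and then with $\mathcal T'=\mathcal T_i$, gives
$$\xi_i\le3C_*\xi_0,\qquad\xi_N\le C_*(\xi_i+2\nu\xi_0)\qquad(0\le i\le N).\tag{9}$$
Consequently $\|w_i-W(z)\|\lesssim\xi_0$ and $\|\lambda_i\|\lesssim1$. The marking criterion and Assumptions 3.2 and 3.3 give
$$\xi_{i+1}\le q_\theta\xi_i+C\|w_{i+1}-w_i\|,\qquad q_\theta:=\big(1-(1-q_{\rm red})\theta\big)^{1/2}<1.\tag{10}$$
We now find $m$ consecutive passes on which the last term is small.

*The state.* Let $u_*=S(z)$ and $A=c_u(u_*,z)$. Define $P_i:\mathcal U\to\mathcal U_{\mathcal T_i}$ by requiring that $A(x-P_ix)$ vanish on $\mathcal V_{\mathcal T_i}$. By Assumption 3.1, these projections exist and are uniformly bounded. Nestedness gives $P_iP_{i'}=P_{\min\{i,i'\}}$. Hence the nonzero increments $d_i=(P_{i+1}-P_i)u_*$ form a basic sequence with uniformly bounded basis constant. As functionals on $\mathcal V_{\mathcal T_i}$,
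$$A(u_i-P_iu_*)=A(u_i-u_*)=c(u_i,z)+O(\|u_i-u_*\|^2).$$
Thus $\|u_i-P_iu_*\|\lesssim(\nu+\xi_0)\xi_0$. In particular $\|P_Nu_*-P_0u_*\|\lesssim\xi_0$, and (8) gives $\sum_{i<N}\|d_i\|^q\lesssim\xi_0^q$.

Split the increments into $n_1$ consecutive blocks of length $n_2m$. In one block, say the one starting at $i_0$, all increments are $O(n_1^{-1/q}\xi_0)$. Therefore
$$\|u_i-u_{i_0}\|\lesssim\vartheta\xi_0\quad(i_0\le i\le i_0+n_2m),\qquad\vartheta:=n_2m\,n_1^{-1/q}+\nu+\xi_0 .$$
Our final choices will ensure $\vartheta\le1$.

*The adjoint.* Freeze $\tilde u=u_{i_0}$ and put $\tilde A=c_u(\tilde u,z)$ and $\tilde\lambda=\Lambda(\tilde u,z)$. Let $Q_i:\mathcal V\to\mathcal V_{\mathcal T_i}$ be the analogous projections for $\tilde A^*$, with test spaces $\mathcal U_{\mathcal T_i}$. For $i$ in the chosen block, as functionals on $\mathcal U_{\mathcal T_i}$,
$$\tilde A^*(\lambda_i-Q_i\tilde\lambda)=\mathcal G(\tilde u,z,\lambda_i)=\mathcal G(u_i,z,\lambda_i)+O(\|u_i-\tilde u\|).$$
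Hence $\|\lambda_i-Q_i\tilde\lambda\|\lesssim\vartheta\xi_0$, and so $\|Q_{i_0+n_2m}\tilde\lambda-Q_{i_0}\tilde\lambda\|\lesssim\xi_0$. Apply (8) in $\mathcal V$, with $q$ chosen large enough for both spaces, and split the block into $n_2$ parts of length $m$. On one part,
$$\|w_{i+1}-w_i\|\lesssim(n_2^{-1/q}+\vartheta)\xi_0 .$$

Iterating (10) over this part and using (9), we obtain
$$\xi_N\lesssim\big(q_\theta^m+n_2^{-1/q}+n_2m\,n_1^{-1/q}+\nu+\xi_0\big)\xi_0 .$$
Choose $m$ and $n_2$ large, then $n_1$ large, and finally $\nu_*$ and $\xi_*$ small. ∎

## 4 Trust-Region Algorithm

At the iterate $z_k$ we store an approximate value $F_k$ and an approximate gradient $g_k$. Given a bounded self-adjoint operator $B_k$ on $\mathcal Z$, the model is
$$m_k(z):=\langle g_k,z-z_k\rangle+\tfrac12\langle B_k(z-z_k),z-z_k\rangle+\phi(z).$$
Put $\chi_k:=\chi(z_k,g_k)$ and $\Psi_k:=\|p(z_k,g_k)\|/t$, so that $\Psi_k\le\chi_k$.

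**Condition 2 (Trial Step).** For fixed constants $\kappa_{\rm rad},\kappa_{\rm fcd}>0$, the trial iterate satisfies $\|z_k^+-z_k\|\le\kappa_{\rm rad}\Delta_k$ and
$$\mathrm{pred}_k:=m_k(z_k)-m_k(z_k^+)\ge\kappa_{\rm fcd}\,\chi_k\min\Big\{\Delta_k,\frac{\chi_k}{1+\|B_k\|}\Big\}.$$

This is the Cauchy decrease condition of [1] with $\chi_k$ in place of $\Psi_k$. It is stronger, but an explicit step satisfies it. Let $p=p(z_k,g_k)$ and
$$z_k^+=z_k+\vartheta p,\qquad\vartheta=\min\Big\{1,\frac1{t(1+\|B_k\|)},\frac{\Delta_k}{t\chi_k}\Big\}.\tag{11}$$
Then $\|\vartheta p\|\le\Delta_k$ by (4), and convexity of $\phi$ gives
$$\mathrm{pred}_k\ge\vartheta\Big(\frac t2\chi_k^2+\frac{\|p\|^2}{2t}\Big)-\frac{\vartheta^2}2\|B_k\|\|p\|^2\ge\frac{\vartheta t}2\chi_k^2 .$$
Thus (11), and every point of the trust region with a smaller model value, satisfies Condition 2 with $\kappa_{\rm rad}=1$ and $\kappa_{\rm fcd}=\frac12\min\{1,t\}$.

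The algorithm proceeds in levels. On level $j$, one number $\delta_j$ sets the PDE tolerance and acts as a floor for the radius and for $\chi_k$. Related devices appear in the consistent approximations of Pironneau and Polak [23] and in Powell's two-radius method [25].

> **Algorithm 2: Trust-Region AFEM with Accuracy Levels**
>
> **Require:** $z_0\in\operatorname{dom}\phi$, $\delta_0,\kappa_{\rm tol}>0$, $\kappa_\Delta\ge1$, $\eta\in(0,1)$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.
>
> Set $k=0$. For $j=0,1,2,\dots$:
>
> 1. **Level initialization:** Set $\delta_j=2^{-j}\delta_0$ and $\tau_j=\kappa_{\rm tol}\delta_j$. Choose $\Delta_k\in[\delta_j,\kappa_\Delta\delta_j]$. Compute $(F_k,g_k)$ by Algorithm 1 at $z_k$ with tolerance $\tau_j$.
> 2. While $\min\{\chi_k,\Delta_k\}\ge\delta_j$:
>    - **Step computation:** Choose $B_k$ and a trial iterate $z_k^+$ satisfying Condition 2.
>    - **Evaluation:** Compute $(F_k^+,g_k^+)$ by Algorithm 1 at $z_k^+$ with tolerance $\tau_j$.
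>    - **Step acceptance:** If $F_k-F_k^+\ge\eta\,\mathrm{pred}_k$, set $(z_{k+1},F_{k+1},g_{k+1})=(z_k^+,F_k^+,g_k^+)$ and choose $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$. Otherwise set $(z_{k+1},F_{k+1},g_{k+1})=(z_k,F_k,g_k)$ and choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.
>    - Increase $k$ by one.
> 3. **Level output:** Set $y_j=z_k$.

Step 1 overwrites $F_k$, $g_k$ and $\Delta_k$. Below, quantities indexed by $k$ have the values they hold when iteration $k$ is performed, and $j(k)$ is the level of that iteration. We write $\mathcal S_j$ for the set of accepted iterations on level $j$, and put $y_{-1}:=z_0$ and $b_k:=1+\max_{i\le k}\|B_i\|$. Constants may now depend on the parameters of Algorithm 2.

By Proposition 1 and Assumption 2, there is $C_1$ such that every output $(\tilde F,\tilde g)$ at a control $z$ on level $j$ satisfies
$$|\tilde F-F(z)|\le C_1\delta_j^2,\qquad\|\tilde g-\nabla f(z)\|\le C_1\delta_j.\tag{12}$$
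The value error may exceed $\mathrm{pred}_k$ at every iteration, so an accepted step may increase $F$ and the theory of [3] does not apply. The remedy is that the stored values telescope within each level.

**Proposition 5.** *Let Assumptions 1 and 2 hold, and suppose that every call of Algorithm 1 returns.*

*(i) The sum of $\mathrm{pred}_k$ over all accepted iterations is finite. For each completed level,*
$$\eta\sum_{k\in\mathcal S_j}\mathrm{pred}_k\le F(y_{j-1})-F(y_j)+2C_1\delta_j^2.\tag{13}$$

*(ii) Each completed level satisfies $\chi(y_j)\lesssim b\,\delta_j$, where $b$ is the largest $b_k$ encountered so far, or $1$ if there is none.*

*(iii) An initial segment of a level that contains $n$ accepted iterations contains $O(1+n)$ iterations.*

*Proof.* (i) Sum the acceptance inequalities on level $j$ and apply (12) to the first and last stored values. This gives (13), and the same bound for an unfinished level with the current iterate in place of $y_j$. Now sum over the levels, using that $F$ is bounded below and $\sum_j\delta_j^2<\infty$.

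(ii) Since $\delta_{j(k)}\le\Delta_k$, the bounds (12) give
$$|F_k-F_k^+-\mathrm{pred}_k|\le2C_1\Delta_k^2+C_1\kappa_{\rm rad}\Delta_k^2+\tfrac12(L_f+\|B_k\|)\kappa_{\rm rad}^2\Delta_k^2\lesssim b_k\Delta_k^2 .$$
If $\Delta_k\le\chi_k/b_k$, then $\mathrm{pred}_k\ge\kappa_{\rm fcd}\chi_k\Delta_k$. Hence every rejected iteration satisfies $\chi_k\lesssim b_k\Delta_k$.

A level ends either with a computed measure below $\delta_j$, or directly after a rejected iteration $k$ with $\gamma_1\Delta_k<\delta_j$. In both cases, the last computed measure is $O(b\,\delta_j)$. The claim follows from (4) and (12).

(iii) If iteration $k$ is preceded on its level $j$ by $n$ acceptances and $n'$ rejections, then
$$\delta_j\le\Delta_k\le\kappa_\Delta\delta_j\gamma_3^n\gamma_2^{n'}.$$
Hence $n'\lesssim1+n$. ∎

As in [1], the convergence theorem presupposes that the refinement loops return. Proposition 3 guarantees this under Assumption 3 for small $\nu$. The counting argument in the proof follows Powell [24] and Toint [30].

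**Theorem 1 (Convergence of Algorithm 2).** *Let Assumptions 1 and 2 hold, and suppose that every call of Algorithm 1 returns. If only finitely many iterations are performed, then the last iterate is stationary. If infinitely many are performed and $\sum_k1/b_k=\infty$, then every level ends and*
$$\liminf_{k\to\infty}\Psi_k=0,\qquad\liminf_{k\to\infty}\Psi(z_k,t')=0\quad\forall\,t'>0.$$
*If $\sup_k\|B_k\|<\infty$, these lower limits are limits. In that case, whether or not there are infinitely many iterations,*
$$\Psi(y_j,t)\le\chi(y_j)\lesssim\delta_j,\tag{14}$$
*and $y_j$ is reached after $O(\delta_j^{-2})$ calls of Algorithm 1, each with tolerance at least $\kappa_{\rm tol}\delta_j$.*

*Proof.* If there are finitely many iterations, Proposition 5(ii) shows that the last iterate $z$ satisfies $\chi(z)\lesssim\delta_j$ for all large $j$. It is therefore stationary.

Suppose there are infinitely many iterations and $\liminf\chi_k>0$. Since every $\chi_k$ is positive, $\chi_k\gtrsim1$. If $k$ is the first iteration of a level $j\ge1$, then $z_k=y_{j-1}$, and so
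$$1\lesssim\chi_k\le\chi(y_{j-1})+2C_1\delta_j\lesssim b_k\delta_j .$$
Since $b_k$ is nondecreasing, $1/b_k\lesssim\delta_{j(k)}\le\Delta_k$ for all $k$. Condition 2 then gives $\mathrm{pred}_k\gtrsim1/b_k$. If $k_1<k_2<\cdots$ are the accepted iterations, Proposition 5(i) shows that $\sum_n1/b_{k_n}<\infty$.

Let $S_k$ be the number of accepted iterations up to and including $k$. By Proposition 5(iii), there is an integer $C_2$ with $k+1\le C_2(1+j(k)+S_k)$. Put $n(k):=\lceil(k+1)/(2C_2)\rceil$. For each $k$, one of the following holds:

- $1+j(k)\ge n(k)$, and then $1/b_k\lesssim2^{-n(k)}$;
- $S_k\ge n(k)$, and then $1/b_k\le1/b_{k_{n(k)}}$.

Each value of $n(k)$ occurs $2C_2$ times, so $\sum_k1/b_k<\infty$. This contradiction proves $\liminf\chi_k=0$. In particular, no level is infinite. Moreover,
$$\Psi_k\le\chi_k,\qquad\Psi(z_k,t)\le\chi_k+2C_1\delta_{j(k)}\lesssim\chi_k,\tag{15}$$
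which gives both lower limits.

Now let $\{B_k\}$ be bounded, and suppose that $\Psi(z_k,t)\ge2\varepsilon>0$ for infinitely many $k$. For such a $k$, let $k'>k$ be the first index with $\Psi(z_{k'},t)\le\varepsilon$. By (15), each accepted $i\in[k,k')$ satisfies $\mathrm{pred}_i\gtrsim\varepsilon\min\{\Delta_i,\varepsilon\}$. For large $k$, Proposition 5(i) forces the minimum to equal $\Delta_i$. Thus
$$\|z_{k'}-z_k\|\lesssim\varepsilon^{-1}\sum_{i\ge k,\ i\text{ accepted}}\mathrm{pred}_i\to0,$$
which contradicts the Lipschitz continuity of $\Psi(\cdot,t)$. Hence $\Psi(z_k,t)\to0$. Also $|\Psi_k-\Psi(z_k,t)|\le C_1\delta_{j(k)}\to0$.

Finally, (14) is Proposition 5(ii). Every accepted iteration on levels $0,\dots,j$ has $\mathrm{pred}_k\gtrsim\delta_j^2$. The number of calls is therefore $O(1+j+\delta_j^{-2})=O(\delta_j^{-2})$, by Proposition 5(i) and (iii). ∎

We come to the main result. Let $\mathrm{work}_j$ be the total work of all passes on levels $0,\dots,j$. The constants in this theorem may depend on the run, on $\bar z$ and on $s$, but not on $j$.

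**Theorem 2 (Optimal Cost of Algorithm 2).** *Let Assumptions 1–3 hold, let $\theta\le\theta_*$ and $\nu\le\nu_*$, and let $\sup_k\|B_k\|<\infty$. Suppose that $\{y_j\}$ has a strong accumulation point $\bar z$ satisfying Condition 1. Then $\bar z$ is stationary and the following hold.*

*(i) Each control $z$ evaluated on level $j$ and the final pair $w$ of that call satisfy*
$$\|z-\bar z\|+\|w-W(\bar z)\|\lesssim\delta_j .$$

*(ii) The numbers of iterations, passes and solver steps per level are bounded.*

*(iii) For every $s>0$,*
$$\sup_j\ \delta_j\,(\mathrm{work}_j)^s<\infty\quad\Longleftrightarrow\quad\bar z\in\mathbb A_s .$$

*In particular, $\bar z\in\mathbb A_s$ implies $\|y_j-\bar z\|+\Psi(y_j,t)\lesssim(\mathrm{work}_j)^{-s}$.*

*Proof.* By Proposition 3 and Theorem 1, every level takes finite work. It therefore suffices to prove the bounds for large $j$. Stationarity of $\bar z$ follows from (14).

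*Step 1: iterations.* Sum (13) over the levels $j,\dots,n$, and let $n\to\infty$ along a subsequence with $y_n\to\bar z$. Lower semicontinuity of $F$ at $\bar z$ gives
$$\delta_j^2\,\#\mathcal S_j\lesssim\eta\sum_{k\in\mathcal S_j}\mathrm{pred}_k\le F(y_{j-1})-F(\bar z)+\tfrac83C_1\delta_j^2 .$$
Let Condition 1 hold on the ball of radius $\varrho$ about $\bar z$, and suppose that $j\ge1$ and $y_{j-1}$ lies in this ball. By (14), the right-hand side is $O(\delta_j^2)$. Hence $\#\mathcal S_j\lesssim1$, and level $j$ has boundedly many iterations by Proposition 5(iii). Its radii are at most $\kappa_\Delta\gamma_3^{\#\mathcal S_j}\delta_j$. Thus all its iterates and trial iterates lie within $C_3\delta_j$ of $y_{j-1}$, with $C_3$ independent of $j$.

Choose $j_0\ge1$ with $\|y_{j_0-1}-\bar z\|+2C_3\delta_{j_0}<\varrho$. By induction, the preceding argument applies to every $j\ge j_0$. The sequence $\{y_j\}$ is therefore Cauchy, its limit is $\bar z$, and $\|y_{j-1}-\bar z\|\le2C_3\delta_j$. This proves the bound on $z$ in (i). The bound on $w$ follows from Proposition 1, reliability and the Lipschitz continuity of $W$.

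*Step 2: passes and solver steps.* Consider a call at $z$ on level $j$. It inherits a mesh $\mathcal T$ and a pair $w$ from a call at some $z'$ on level $j$ or $j-1$. Then $\xi_{\mathcal T}(w,z')+r_{\mathcal T}(w,z')\le4\tau_j$. By (i), $w$ is bounded and $\|z-z'\|\lesssim\tau_j$. Assumptions 1.4 and 3.2 give
$$E(\mathcal T,z)\le\xi_{\mathcal T}(w,z)+r_{\mathcal T}(w,z)\lesssim\tau_j.\tag{16}$$
Use the inherited mesh as $\mathcal T'$ in (7). For large $j$, every pass of the call then has estimator at most $C_4\tau_j\le\xi_*$, with a fixed $C_4\ge1$. By Proposition 4, the call has at most $1+N\lceil\log_2C_4\rceil$ passes.

Each pass starts with algebraic residual $O(\tau_j)$. This follows from (16) for the first pass and from Assumption 3.4 for the others. Since the target is $\nu\tau_j$, Assumption 3.6 bounds the number of solver steps. This proves (ii).

*Step 3: marked elements.* Let $\bar z\in\mathbb A_s$, and let $\epsilon>0$ be a constant to be fixed. Choose a mesh $\mathcal T^\epsilon$ with $\omega(h(\mathcal T^\epsilon))\le\epsilon$. For large $j$, choose $\mathcal T^j$ with
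$$E(\mathcal T^j,\bar z)\le\epsilon\tau_j,\qquad\#\mathcal T^j\lesssim(\epsilon\tau_j)^{-1/s},$$
and put $\mathcal T'=\mathcal T^j\oplus\mathcal T^\epsilon$. Assumptions 3.3 and 3.4 give $E(\mathcal T',\bar z)\lesssim E(\mathcal T^j,\bar z)$. By Assumption 3.5 and (i), every control $z$ evaluated on level $j$ satisfies
$$E(\mathcal T',z)\lesssim\epsilon\tau_j+\epsilon\|z-\bar z\|\lesssim\epsilon\tau_j,$$
with constants independent of $\epsilon$. Fix $\epsilon$ so small that $E(\mathcal T',z)\le\tau_j/(3C_*)$. By Proposition 3, every pass on level $j$ marks at most
$$\#\mathcal T^j+\#\mathcal T^\epsilon+1\lesssim\delta_j^{-1/s}$$
elements.

*Step 4: work.* By (ii) and (6), every mesh on level $j$ satisfies
$$\#\mathcal T\lesssim1+\sum_{i\le j}\delta_i^{-1/s}\lesssim\delta_j^{-1/s}.$$
Using (ii) again and summing a second geometric series gives $\mathrm{work}_j\lesssim\delta_j^{-1/s}$.

Conversely, suppose this bound holds, and let $\mathcal T$ be the last mesh of level $j$. Then $\#\mathcal T\le\mathrm{work}_j\lesssim\delta_j^{-1/s}$. The argument for (16), with $\bar z$ in place of $z$, gives $E(\mathcal T,\bar z)\lesssim\delta_j$. Since the $\delta_j$ are dyadic, $\bar z\in\mathbb A_s$. ∎

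Only the approximability of the limit enters Theorem 2, although the meshes retain the refinements made for all earlier and rejected controls. The algorithm knows neither $s$ nor the constant in Condition 1. If each trial step costs $O(\#\mathcal T)$, then including the step computations changes the work by a constant factor.

Condition 1 is hard to check for a nonconvex problem. We next show that it holds generically, for an arbitrary convex $\phi$. Finite-dimensional results of this kind, for semialgebraic functions, are in [13]. We combine Robinson's normal map [26] with a finite-dimensional reduction like that in the Sard–Smale theorem [27]. Call a set *Gaussian null* if it has measure zero for every nondegenerate Gaussian measure on $\mathcal Z$. The complement of such a set is dense.

**Theorem 3 (Generic Validity of Condition 1).** *Let Assumption 1 hold, with $\mathcal Z$ separable and $\operatorname{dom}\phi$ bounded. Suppose that, on $\operatorname{dom}\phi$,*
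$$\nabla f(z)=\alpha z+\mathcal K(z),$$
*where $\alpha>0$ and $\mathcal K$ is Lipschitz into a Banach space $\mathcal Y$ that is compactly embedded in $\mathcal Z$. For $v\in\mathcal Z$, put $F_v:=F-\langle v,\cdot\rangle$, and let $\Psi_v$ be its stationarity measure.*

*(i) Every sequence in $\operatorname{dom}\phi$ along which $\Psi_v(\cdot,t)\to0$ has a subsequence that converges to a stationary point of $F_v$.*

*(ii) For $v$ outside a Gaussian null set, every stationary point of $F_v$ satisfies Condition 1 for $F_v$.*

*Proof.* Put
$$\Pi:=\operatorname{Prox}_{\phi/\alpha},\qquad x(z):=\frac{v-\mathcal K(z)}\alpha,\qquad M(x):=\alpha x+\mathcal K(\Pi x).$$
The map $\Pi:\mathcal Z\to\operatorname{dom}\phi$ is nonexpansive, and
$$\Psi_v(z,1/\alpha)=\alpha\|\Pi x(z)-z\|,\qquad M(x(z))-v=\mathcal K(\Pi x(z))-\mathcal K(z).\tag{17}$$

(i) The set $x(\operatorname{dom}\phi)$ is precompact. Pass to a subsequence along which $x(z)\to\bar x$. By (17), $z\to\Pi\bar x$, and this limit is stationary by continuity.

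(ii) Let
$$\mathcal D:=\bigcap_{n\ge1}\big\{\bar x:\ \|M(x)-M(\bar x)\|<\tfrac1n\|x-\bar x\|\text{ for some }x\text{ with }\|x-\bar x\|<\tfrac1n\big\}.$$
Suppose that $v\notin M(\mathcal D)$ and that $\bar z$ is stationary for $F_v$. By (17), $\bar x=x(\bar z)$ satisfies $\Pi\bar x=\bar z$ and $M(\bar x)=v$. Hence $\bar x\notin\mathcal D$, so $\|x-\bar x\|\lesssim\|M(x)-v\|$ near $\bar x$. For $z\in\operatorname{dom}\phi$ near $\bar z$, (17) now gives
$$\|z-\bar z\|\le\|z-\Pi x(z)\|+\|x(z)-\bar x\|\lesssim\|z-\Pi x(z)\|\lesssim\Psi_v(z,t).$$
Condition 1 follows as in Proposition 2. It remains to show that $M(\mathcal D)$ is Gaussian null.

The set $\mathcal D$ is a countable intersection of open sets, and $M$ is continuous. Thus $M(\mathcal D)$ is analytic and hence universally measurable. Fix a nondegenerate Gaussian measure and an orthonormal eigenbasis of its covariance. Let $P$ be the orthogonal projection onto the first $n$ basis vectors, and let $Q=I-P$. Compactness of the embedding gives $\|Q\|_{\mathcal Y\to\mathcal Z}\to0$ as $n\to\infty$. Fix $n$ so large that $Q\mathcal K$ has Lipschitz constant at most $\alpha/2$.

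Fix $v_2\in Q\mathcal Z$. For each $x_1\in P\mathcal Z$, the map
$$x_2\mapsto\alpha^{-1}\big(v_2-Q\mathcal K(\Pi(x_1+x_2))\big)$$
is a contraction on $Q\mathcal Z$ with factor $1/2$. Its fixed point $\sigma(x_1)$ is Lipschitz in $x_1$, and
$$\|x_2-\sigma(x_1)\|\le\tfrac2\alpha\|QM(x_1+x_2)-v_2\|\qquad\forall\,x_2\in Q\mathcal Z.\tag{18}$$
The map $H(x_1):=PM(x_1+\sigma(x_1))$ is Lipschitz from $P\mathcal Z\cong\mathbb R^n$ to itself. Let $\mathcal C$ be the set where $H$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $H(\mathcal C)$ is Lebesgue null.

Let $v_1\in P\mathcal Z\setminus H(\mathcal C)$ and $v=v_1+v_2$, and suppose that $M(\bar x)=v$. Write $\bar x=\bar x_1+\bar x_2$. Then $\bar x_2=\sigma(\bar x_1)$ and $H(\bar x_1)=v_1$, so $H$ has an invertible derivative at $\bar x_1$. For $x=x_1+x_2$ near $\bar x$, this and (18) give
$$\|x_1-\bar x_1\|\lesssim\|H(x_1)-v_1\|\lesssim\|PM(x)-v_1\|+\|x_2-\sigma(x_1)\|\lesssim\|M(x)-v\|.$$
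Likewise,
$$\|x_2-\bar x_2\|\le\|x_2-\sigma(x_1)\|+\|\sigma(x_1)-\sigma(\bar x_1)\|\lesssim\|M(x)-v\|.$$
Hence $\bar x\notin\mathcal D$. The section $\{v_1:v_1+v_2\in M(\mathcal D)\}$ is therefore contained in the null set $H(\mathcal C)$. Under the Gaussian measure, $Pv$ and $Qv$ are independent and $Pv$ has a density. Fubini's theorem completes the proof. ∎

By (14), part (i) applies to the outputs $\{y_j\}$ for $F_v$ whenever the model Hessians are bounded. Outside one Gaussian null set of perturbations, every such run therefore has the accumulation point required by Theorem 2.

## 5 Example: Sparse Semilinear Control

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, not necessarily convex. Take $\mathcal Z=L^2(\Omega)$ and $\mathcal U=\mathcal V=H_0^1(\Omega)$, and consider
$$\min_{z_a\le z\le z_b}\ \frac12\|S(z)-u_d\|_{L^2}^2+\frac\alpha2\|z-z_d\|_{L^2}^2+\beta\|z\|_{L^1},\tag{19}$$
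where $u=S(z)$ solves $-\Delta u+a(u)=z$. Here $z_a<z_b$ are real numbers, $\alpha>0$, $\beta\ge0$ and $u_d,z_d\in L^2(\Omega)$. We assume that $a\in C^1(\mathbb R)$ and that $a'$ is nonnegative, bounded and Lipschitz. The function $\phi$ consists of the $L^1$ term and the indicator of the bounds. For $a=0$ and $z_d=0$, this is the Poisson example of [1] with control bounds added. The adjoint equation and gradient are
$$-\Delta\lambda=u_d-u-a'(u)\lambda,\qquad g(w,z)=\alpha(z-z_d)-\lambda .$$

### 5.1 A Posteriori Error Estimation

We use Lagrange elements of a fixed degree for $\mathcal U_{\mathcal T}=\mathcal V_{\mathcal T}$. For $v\in\mathcal U_{\mathcal T}$ and $\psi\in L^2(\Omega)$, put
$$\zeta_T(v,\psi)^2:=h_T^2\|\psi+\Delta v\|_{L^2(T)}^2+h_T\|[\partial_nv]\|_{L^2(\partial T\cap\Omega)}^2,\qquad\zeta_{\mathcal T}^2:=\sum_{T\in\mathcal T}\zeta_T^2 .$$
The squared indicator on $T$ is
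$$\zeta_T(u,z-a(u))^2+\zeta_T(\lambda,u_d-u-a'(u)\lambda)^2+\iota\,h_T^2\|\nabla(\alpha z_d+\lambda)\|_{L^2(T)}^2 .$$
The switch $\iota\in\{0,1\}$ selects the treatment of the control. For $\iota=0$, we take $g_{\mathcal T}=g$ and leave the control undiscretized, as in the analysis of [1]. For $\iota=1$, we require $z_d\in H^1(\Omega)$ and take
$$g_{\mathcal T}(w,z)=\alpha z-\pi_{\mathcal T}(\alpha z_d+\lambda),$$
where $\pi_{\mathcal T}$ is the $L^2$ projection onto piecewise constants.

The solver is the damped iteration
$$(u,\lambda)\leftarrow(u,\lambda)-\mu\big(\mathsf C_{\mathcal T}c(u,z),\ \mathsf C_{\mathcal T}\mathcal G(u,z,\lambda)\big),$$
with a small fixed $\mu>0$. Here $\mathsf C_{\mathcal T}$ is a symmetric multilevel preconditioner that costs $O(\#\mathcal T)$ and is uniformly spectrally equivalent to the inverse discrete Laplacian [10]. As is customary, element integrals are taken to be exact and of unit cost.

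**Proposition 6.** *Problem (19) with this discretization satisfies Assumptions 1–3.*

*Proof.* Let $\mathcal N_{\mathcal Z}$ be an open ball containing $\operatorname{dom}\phi$. By strong monotonicity, the exact states and all discrete states with algebraic residual at most one are uniformly bounded. Let $\mathcal N_{\mathcal U}$ be a large open ball containing them. Uniform coercivity of $c_u$ and the embedding $H^1\subset L^4$ give Assumptions 1 and 3.1.

Assumption 2 is the standard residual bound [31], together with the elementwise Poincaré inequality if $\iota=1$. Assumption 3.2 follows from inverse estimates, the Lipschitz continuity of $a$, and
$$\|a'(u)\lambda-a'(u')\lambda'\|_{L^2}\lesssim\|\lambda-\lambda'\|_{L^2}+\|u-u'\|_{L^4}\|\lambda'\|_{L^4}.\tag{20}$$
Assumption 3.3 holds with $q_{\rm red}=2^{-1/d}$, because a coarse function has no jumps across new faces inside a coarse element.

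For Assumption 3.4, let $\hat v\in\mathcal U_{\widehat{\mathcal T}}$. Choose a Scott–Zhang interpolant $I\hat v\in\mathcal U_{\mathcal T}$ that equals $\hat v$ on all unrefined elements, as in [9]. Testing either residual with $\hat v-I\hat v$ gives $O(\xi_{\mathcal T}(\mathcal T\setminus\widehat{\mathcal T};w,z)\|\hat v\|)$. Testing it with $I\hat v$ gives $O(r_{\mathcal T}(w,z)\|\hat v\|)$.

For Assumption 3.5, define a seminorm on $\{y\in H_0^1:\Delta y\in L^2\}$ by
$$|y|_{\mathcal T}:=\min_{v\in\mathcal U_{\mathcal T}}\big\{\|\nabla(y-v)\|_{L^2}+\zeta_{\mathcal T}(v,-\Delta y)\big\}.$$
The efficiency estimate [31] gives
$$\zeta_{\mathcal T}(v,-\Delta y)\lesssim\|\nabla(y-v)\|_{L^2}+h(\mathcal T)\|\Delta y\|_{L^2}.$$
The set $\{y:\|\Delta y\|_{L^2}\le1\}$ is precompact in $H_0^1$, so its best approximation errors tend to zero uniformly with $h(\mathcal T)$. Hence there is a bounded nondecreasing $\omega_0$ with $\omega_0(0+)=0$ and
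$$|y|_{\mathcal T}\le\omega_0(h(\mathcal T))\|\Delta y\|_{L^2}.\tag{21}$$

Let $W(z)=(u_*,\lambda_*)$ and $w=(u,\lambda)\in\mathcal X_{\mathcal T}$. In the indicators, replace the two right-hand sides by $-\Delta u_*$ and $-\Delta\lambda_*$, and replace $\lambda$ by $\lambda_*$ in the last term. By (20), this changes the estimator by $O(\|w-W(z)\|)$. Also,
$$r_{\mathcal T}(w,z)\lesssim\|w-W(z)\|\lesssim\xi_{\mathcal T}(w,z)+r_{\mathcal T}(w,z).$$
The minimizer defining $|u_*|_{\mathcal T}$ is uniformly bounded by (21), so it lies in $\mathcal N_{\mathcal U}$ if that ball is large enough. It follows that $E(\mathcal T,z)$ is bounded above and below by fixed multiples of
$$|u_*|_{\mathcal T}+|\lambda_*|_{\mathcal T}+\iota\,\|h\nabla(\alpha z_d+\lambda_*)\|_{L^2},\tag{22}$$
where $h|_T=h_T$. By the two PDEs and (20), the map $z\mapsto(\Delta u_*,\Delta\lambda_*)$ is Lipschitz into $L^2\times L^2$. The triangle inequality in (22) and the bound (21) give Assumption 3.5 with $\omega(h)=\omega_0(h)+h$.

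Finally, consider the solver in the norm induced by $\mathsf C_{\mathcal T}^{-1}$. The state update is a uniform contraction, since $c(\cdot,z)$ is strongly monotone and Lipschitz. The adjoint update is a uniform contraction up to a fixed multiple of the state error, by (20) and the boundedness of the exact discrete adjoint. The distance to the discrete solution after $n$ steps is therefore at most $Cq_0^n$ times the initial distance, for a fixed $q_0<1$. This distance is equivalent to $r_{\mathcal T}$, which proves Assumption 3.6. ∎

### 5.2 Total Cost

**Corollary 1.** *Fix all data of (19) except $z_d$. For $z_d$ outside a Gaussian null subset of $L^2(\Omega)$, and in $H^1(\Omega)$ if $\iota=1$, the following holds for every run of Algorithm 2 with $\theta\le\theta_*$, $\nu\le\nu_*$ and bounded $\{B_k\}$.*

*The controls converge strongly to a stationary point $\bar z$. Whenever $\bar z\in\mathbb A_s$, accuracy $\varepsilon$ in the control, state, adjoint and stationarity measure is reached with $O(\varepsilon^{-1/s})$ work. If $d=2$, then $\bar z\in\mathbb A_{1/2}$, so the work is $O(\varepsilon^{-2})$.*

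*Proof.* Up to a constant, (19) is the problem with $z_d=0$ perturbed by $-\langle\alpha z_d,\cdot\rangle$. Theorem 3 applies with $\mathcal K(z)=-\Lambda(S(z),z)$ and $\mathcal Y=H_0^1(\Omega)$. The convergence and the work bound follow from Proposition 6 and Theorem 2.

Let $d=2$. Gaspoz and Morin [18, Theorem 2.1 and Section 3.1] show that each $y\in H_0^1$ with $\Delta y\in L^2$ can be approximated in $H^1$ to accuracy $\varepsilon$ by linear elements on a mesh with $O(\varepsilon^{-2})$ triangles. Scott–Zhang interpolation gives the same order with zero boundary values. Overlay such meshes for the two components of $W(\bar z)$ with a uniform mesh of size $\varepsilon$. The efficiency estimate and (22) give $E(\mathcal T,\bar z)\lesssim\varepsilon$, so $\bar z\in\mathbb A_{1/2}$. ∎

There are nondegenerate Gaussian measures on $L^2(\Omega)$ that give full measure to $H^1(\Omega)$, so the statement is also generic for $\iota=1$. In that case, take $z_0$ piecewise constant on $\mathcal T_{\rm init}$, $B_k=\alpha I$ and the step (11). The proximity operator acts pointwise, so all controls are piecewise constant on the current mesh and each step costs $O(\#\mathcal T)$. Corollary 1 then bounds all operations of a fully discrete method.

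For linear elements in two dimensions, the exponent $2$ is sharp. Since $\Delta u=0$ on each element, the Cauchy–Schwarz inequality gives
$$\|z-a(u)\|_{L^1}\le\sum_{T\in\mathcal T}h_T\|z-a(u)\|_{L^2(T)}\le(\#\mathcal T)^{1/2}\zeta_{\mathcal T}(u,z-a(u)).\tag{23}$$
If $S(\bar z)\ne0$, the left-hand side is bounded away from zero for $(u,z)$ near $(S(\bar z),\bar z)$. Certifying accuracy $\varepsilon$ with this estimator then requires $\#\mathcal T\gtrsim\varepsilon^{-2}$, even if $\bar z$ is known.

The same inequality shows the price of the value tolerance in [1]. Near such a point, a step with $\mathrm{pred}_k\lesssim\varepsilon^2$ requires a state estimator of order $\varepsilon^{2\varsigma}$, with $\varsigma>1$. By (23), that single evaluation needs $\#\mathcal T\gtrsim\varepsilon^{-4\varsigma}$, whereas the whole run of Algorithm 2 to accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$.

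The work bound has two limitations. Its constant contains the cost of reaching the neighborhood in Condition 1 and is not uniform in the data; if that condition fails, we claim only Theorem 1. Also, we have not verified Assumption 3 for the maximum-norm estimator that [1] uses in topology optimization.
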